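# Placing Bounded-Length Service Function Chains under Hard Capacities: the Set Cover Threshold with Arbitrarily Small Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service function chain is a sequence of network functions that a flow must meet in order. We study the minimum cost placement of such chains when flows have rates and servers have hard capacities. Paths are fixed, and the processing of a flow may be split among servers.

For $m$ demands and chains of length at most $s$, we give a deterministic algorithm with approximation ratio $(1+\varepsilon)\ln m+C(s,\varepsilon)$ that exceeds the capacities by a factor of at most $1+\varepsilon$. For bounded $s$, this yields ratio $(1+o(1))\ln m$ and capacity factor $1+o(1)$ in polynomial time. The ratio is optimal unless P = NP. Some slack is necessary: with exact capacities, the problem is NP-hard to approximate within $2^{\log^{1-\gamma}n}$ for every $\gamma>0$, where $n$ is the input size, even if all demands request the same two functions.

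A second, randomized algorithm handles chains of any length and capacities shared by the servers of a node. For $\varepsilon\ge 1/n$, its ratio is $O(s\varepsilon^{-1}\log n\log^3(2s/\varepsilon))$. The exponent of $1/\varepsilon$ is optimal unless NP has randomized quasi-polynomial algorithms.

**Keywords:** Network Function Virtualization, Service Function Chains, Hard Capacities, Approximation Algorithms

## 1 Introduction

Network Function Virtualization lets an operator run firewalls, proxies or transcoders as software on ordinary servers. Two constraints govern where this software can go. A flow must visit its functions in a prescribed order, and a server can only process a limited amount of traffic.

**The Problem.** Each demand has a path, a chain of functions and a rate. We must open a cheapest set of servers that can process all the traffic in order. Tomassilli, Giroire, Huin and Pérennes [1, 2] reduced the problem without capacities to Set Cover. We ask whether the Set Cover guarantee survives when capacities are added.

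**Contributions.** We allow the processing of a flow to be split. A solution has *slack* $\varepsilon$ if it uses at most $1+\varepsilon$ times each capacity. Its cost is always compared with the optimum without slack.

- *Any positive slack gives the Set Cover threshold.* For chains of length at most $s$, we obtain slack $\varepsilon$ and ratio $(1+\varepsilon)\ln m+C(s,\varepsilon)$, in polynomial time for fixed $s$ and $\varepsilon$ (Theorem 1). The ratio does not depend on the network, the path lengths, the rates or the capacities. The price of a small slack is only additive, whereas the natural linear relaxation loses a factor $\Omega(\varepsilon^{-1}\log m)$.
- *Node capacities.* If the servers of a node also share a capacity, we obtain slack $\varepsilon\ge1/n$ and ratio $O(s\varepsilon^{-1}\log n\log^3(2s/\varepsilon))$ in randomized polynomial time (Theorem 2).
- *Slack is necessary.* Without slack, chains of two functions admit no polylogarithmic ratio unless P = NP. Unless NP has quasi-polynomial algorithms, the factor $\varepsilon^{-1}$ above cannot be replaced by $\varepsilon^{-\mu}$ with $\mu<1$ (Theorem 3).

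Splitting can be removed when each demand is small compared with the capacities (Proposition 1).

**State of the art.** Without capacities, [1, 2] obtain a ratio of about $\ln m+(s-1)\ln l_{\max}$, where $l_{\max}$ is the maximum path length. We use their associated networks and proper cuts.

Without ordering, the problem is Set Cover with hard capacities. The amount of traffic served is then submodular, and Wolsey's algorithm gives a logarithmic ratio with no slack for unit rates and integer capacities [3, 4]. Lukovszki, Rost and Schmid [5] apply this approach to a single network function. Sang et al. [6] also treat a single function, with split processing. The guarantees of Cohen et al. [7] do not cover ordering, and the chain embeddings of Rost and Schmid [8] do not involve setup costs shared between demands.

The closest result with small slack is due to Charikar, Naamad, Rexford and Zou [9]. They consider one kind of processing, with free routing and link capacities, and serve a fraction $1-\varepsilon$ of the demands with ratio $O(\varepsilon^{-2}\log n)$. We know of no earlier guarantee that combines ordering, hard capacities and shared setup costs on fixed paths.

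Several of our tools are standard. Alternating between rounding and cutting inside the ellipsoid method follows [10, 11]. Deriving a greedy rule from a random one follows Young [12]. Theorem 2 uses Bansal's randomized version [13] of Beck–Fiala rounding [14]. Composing a monotone formula with itself to amplify a gap is a known device (see [15]).

**Content.** Section 2 defines the problem. Section 3 gives the two algorithms, and Section 4 the lower bounds.

## 2 Problem Formulation

We call the following problem CAPACITATED SFC-PLACEMENT.

**Input:** A digraph $G=(V,E)$, a set $\mathcal L$ of candidate servers and a set $\mathcal D$ of $m$ demands. A server $\ell$ has a node $v(\ell)$, a set of functions that it can run, a cost $c_\ell\in\mathbb N$ and a capacity $\kappa_\ell>0$. A demand $d$ has a simple path and a chain $r_1,\dots,r_{s(d)}$ with $s(d)\le s$. Applying $r_j$ to all the traffic of $d$ takes an amount of work $b_{d,j}>0$.

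**Output:** A placement $\Pi\subseteq\mathcal L$ and a division of each demand among routes. A *route* assigns each $r_j$ to a server of $\Pi$ on the path that can run it, in non-decreasing order along the path. The work assigned to a server must not exceed its capacity.

**Objective:** minimize $c(\Pi)=\sum_{\ell\in\Pi}c_\ell$.

We assume that the instance is feasible. We write $\mathrm{OPT}$ for its optimum and $n$ for its encoding length.

The problem of [1] has one server of unlimited capacity for each pair (node, function). Several instances of a function on one node are modeled by several servers. A node that is paid for once and shares its capacity among functions is a single server. Section 3.2 treats nodes whose servers are paid for separately but share a capacity.

## 3 Approximation Algorithms for CAPACITATED SFC-PLACEMENT

**Definition 1.** The *associated network* of $d$ has $s(d)$ layers. Layer $j$ has a *cell* $a=(d,j,\ell)$ for each server $\ell$ on the path that can run $r_j$. We write $d(a)=d$, $\ell(a)=\ell$ and $b_a=b_{d,j}$. The *position* of $a$ is the index of $v(\ell)$ on the path. A *flow of value $\nu$* for $d$ is a non-negative combination, of total weight $\nu$, of incidence vectors of routes.

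Flows are described by a polynomial number of linear constraints. For a vector $y$ indexed by cells and a set $X$ of cells, let $y(X)=\sum_{a\in X}y_a$. The relative load of server $\ell$ is
$$L_\ell(y)=\frac1{\kappa_\ell}\sum_{a:\,\ell(a)=\ell}b_ay_a .$$
If $\varphi$ is indexed by demands, $y\varphi$ denotes the vector with coordinates $y_a\varphi_{d(a)}$.

**Definition 2** (after [1])**.** Partition the positions of $d$ into consecutive, possibly empty intervals $I_1,\dots,I_{s(d)}$. The corresponding *proper cut* consists of the cells of layer $j$ with position in $I_j$, for all $j$.

**Lemma 1.** *Let $H\ge0$ be a vector on the cells of $d$. The maximum value of a flow $g\le H$ is the minimum of $H(X)$ over the proper cuts $X$.*

*Proof.* A route avoiding a proper cut would, by induction, have its $j$-th cell after $I_1\cup\dots\cup I_j$. This is impossible for $j=s(d)$.

Conversely, let $X$ meet every route, and let $l$ be the number of positions. Put $i_0=1$. Let $i_j$ be the first position at or after $i_{j-1}$ where layer $j$ has a cell outside $X$, or $l+1$ if there is none. Then $i_{s(d)}=l+1$, and the intervals $[i_{j-1},i_j)$ define a proper cut contained in $X$. The lemma follows from the max-flow min-cut theorem. ∎

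### 3.1 A Greedy Algorithm

**Theorem 1.** *Let $0<\varepsilon\le1$. A deterministic algorithm finds a solution with slack $\varepsilon$ and cost at most*
$$\big((1+\varepsilon)\ln m+C(s,\varepsilon)\big)\,\mathrm{OPT},\qquad C(s,\varepsilon)=(2s/\varepsilon)^{O(1/\varepsilon^3)} .$$
*Its running time is polynomial in $n$ and $C(s,\varepsilon)$.*

For bounded $s$, the choice $\varepsilon=(\ln\ln m)^{-1/4}$ gives $C(s,\varepsilon)=o(\ln m)$. We then have slack $o(1)$ and ratio $(1+o(1))\ln m$ in polynomial time. Set Cover is the special case of one function and large capacities, so a ratio $(1-\gamma)\ln m$ is NP-hard for every $\gamma>0$, whatever the slack [16].

The idea is as follows. At each step, a linear program routes a fraction $\psi_d$ of each demand, imitating an optimal solution on the servers already open. The fraction can be small only if $d$ depends on an unopened server, directly or through a short sequence of competing demands. Opening that server earns $d$ some private capacity, taken from the slack. A demand can earn only a bounded amount before it stops depending on other demands. Hence, after spending about $\ln m$ times the optimum, every demand has a positive average $\psi_d$. Competing demands have nearly equal fractions, so we can divide by these averages without overloading the servers.

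**Parameters.** Put
$$\delta=\frac1{\lceil 20/\varepsilon\rceil},\quad \theta=1-\delta,\quad T=\delta^{-3},\quad w=\frac{\delta^2}{s},\quad Q=\frac{5s}{w},\quad \rho=\frac{\delta}{4QT^3},$$
$$N_k=\frac{2QT}{\rho^k},\qquad \alpha=\Big\lceil\theta^{-3}\big(\ln m+(N_T+2)\ln\tfrac1\delta\big)\Big\rceil .$$
The greedy procedure receives an integer budget $B\ge1$ and a *guide* $y$ in the polytope
$$Y=\{y\ge0:\ \text{every layer has } y\text{-mass at most }2,\ \ L_\ell(y)\le2\ \text{ for all }\ell\}.$$
We explain at the end how to find $B$ and $y$.

**Blocks and reserves.** Scan each layer by increasing position and cut it into *blocks*. Start a new block whenever adding the next position would bring the $y$-mass of the current block above $w$. A block is thus a single position or has mass at most $w$. Two consecutive blocks have total mass above $w$, so a demand has at most $s(4/w+1)\le Q$ blocks.

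The procedure maintains the open set $\Pi$ and a *reserve* $z\ge0$ on the cells of open servers. Initially $\Pi=\emptyset$ and $z=0$, and both only grow. A block is *secured* once its $z$-mass is at least $1$. Let $A_d$ be the set of cells of $d$ in unsecured blocks.

**The linear program.** The program of a step has the following non-negative variables:

- $x_\ell\le1$ for each $\ell\notin\Pi$;
- $\psi_d\le1$ for each demand and $\psi_p\le1$ for each server, with $\psi_p=0$ if $p\notin\Pi$;
- two vectors $g$ and $h$ on the cells;
- for $\ell\notin\Pi$ and $1\le k\le T$, a vector $e^{\ell,k}$ on the cells of the servers in $\Pi\cup\{\ell\}$, and a vector $t^{\ell,k}$ on the demands. We put $t^{\ell,0}=0$.

The constraints are
$$\sum_{\ell\notin\Pi}c_\ell x_\ell\le B, \tag{1}$$
$$g\text{ is a flow of value }\psi_d\text{ for }d,\qquad h\le g\le y,\qquad (g-h)(A_d)\le \frac1T\qquad(d\in\mathcal D), \tag{2}$$
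$$L_p(h)\le\psi_p\qquad(p\in\mathcal L), \tag{3}$$
$$\frac1{\kappa_p}\sum_{a:\,\ell(a)=p}b_ay_a\,(\psi_p-\psi_{d(a)})_+\le \frac3T\qquad(p\in\mathcal L), \tag{4}$$
$$L_\ell(e^{\ell,k})\le x_\ell,\qquad L_p(e^{\ell,k})\le T\,L_p(y\,t^{\ell,k-1})\qquad(p\in\Pi), \tag{5}$$
$$t^{\ell,k}_d\le x_\ell,\qquad t^{\ell,k}_d\le T\,e^{\ell,k}(A_d)\qquad(d\in\mathcal D), \tag{6}$$
$$1-\psi_d\le\sum_{\ell\notin\Pi}t^{\ell,T}_d\qquad(d\in\mathcal D). \tag{7}$$
Constraints (5) and (6) hold for all $\ell\notin\Pi$ and all $k$. The guide $y$ is a constant, so (4) becomes linear with auxiliary variables.

One can read $t^{\ell,k}_d$ as the dependence of $d$ on $\ell$ through at most $k$ demands. The vector $e^{\ell,k}$ says where the corresponding reserve will be placed.

Fix an optimal placement $\Pi^*$ and its flow vector $y^*$.

**Lemma 2.** *Let $B\ge\mathrm{OPT}$ and $y\in Y$. At any step, the program becomes feasible if the single constraint $g\le y$ is replaced by $g\le y^*$.*

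*Proof.* For $U\subseteq\mathcal L\setminus\Pi$, put $\varphi^U_0(d)=0$ for all demands, and define for $k\ge0$
$$\varphi^U_k(p)=\begin{cases}\min\{1,\ T\,L_p(y\varphi_k^U)\}&p\in\Pi,\\ \mathbb 1_{p\in U}&p\notin\Pi,\end{cases}\qquad
\varphi^U_{k+1}(d)=\min\Big\{1,\ T\sum_{a\in A_d}y^*_a\,\varphi^U_k(\ell(a))\Big\}.$$
Here $y\varphi^U_k$ uses the values of $\varphi_k^U$ on demands. By induction on $k$, these values are non-decreasing in $k$ and satisfy $\varphi_k^U\le\sum_{\ell\in U}\varphi_k^{\{\ell\}}$.

Let $U=\Pi^*\setminus\Pi$ and $\varphi=\varphi^U$. For $\ell\in U$, set
$$x_\ell=1,\qquad t^{\ell,k}_d=\varphi^{\{\ell\}}_k(d),\qquad e^{\ell,k}_a=y^*_a\,\varphi^{\{\ell\}}_{k-1}(\ell(a)).$$
For the other unopened servers, set these variables to $0$. Constraints (1), (5) and (6) follow from the definitions and from $L_p(y^*)\le1$.

Next set
$$\psi_d=1-\frac1T\sum_{k=1}^{T}\varphi_k(d),\qquad \psi_p=1-\frac1T\sum_{k=0}^{T-1}\varphi_k(p)\quad(p\in\Pi\cup U).$$
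This gives $\psi_p=0$ on $U$, as required. Let $g_a=y^*_a\psi_{d(a)}$ and $h_a=y^*_a\min\{\psi_{d(a)},\psi_{\ell(a)}\}$. Constraint (3) is immediate. Constraint (7) holds because $1-\psi_d\le\varphi_T(d)\le\sum_{\ell\in U}\varphi_T^{\{\ell\}}(d)$.

For (2), only the last inequality needs a proof. Since $y^*$ uses only servers of $\Pi\cup U$,
$$(g-h)(A_d)\le\frac1T\sum_{k=1}^T\ \sum_{a\in A_d}y^*_a\big(\varphi_{k-1}(\ell(a))-\varphi_k(d)\big)_+ .$$
If $\varphi_k(d)=1$, the inner sum is $0$. Otherwise it is at most $\sum_{a\in A_d}y_a^*\varphi_{k-1}(\ell(a))<1/T$.

For (4), we may assume $p\in\Pi$. We have
$$(\psi_p-\psi_d)_+\le\frac1T+\frac1T\sum_{k=1}^{T-1}\big(\varphi_k(d)-\varphi_k(p)\big)_+ .$$
The first term contributes at most $L_p(y)/T\le2/T$ to (4). The term of index $k$ contributes $0$ if $\varphi_k(p)=1$, and at most $L_p(y\varphi_k)/T<1/T^2$ otherwise. The total is at most $3/T$. ∎

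**The greedy steps.** Let $\Delta=\delta/|\mathcal L|$. The procedure makes $J=\alpha/\Delta$ steps. At each step it solves the program, and *fails* if the program is infeasible. Otherwise it either does nothing or opens one server $\ell$ with $x_\ell>0$. Opening $\ell$ updates the reserve by
$$z\leftarrow z+\sum_{k=1}^T\rho^k\,\frac{e^{\ell,k}}{x_\ell}. \tag{8}$$

The choice is made with weights $W_d$, initially equal to $1$. Let $\sigma_d=t^{\ell,T}_d/x_\ell\in[0,1]$ if $\ell$ is opened, and $\sigma_d=0$ if nothing is opened. The weights are updated by
$$W_d\leftarrow W_d\,\big(1+\theta\Delta(1-\psi_d)\big)\,(1-\theta\sigma_d).$$
Step $i$ takes the option that minimizes the resulting value of
$$\Phi_i=\frac\delta m\sum_dW_d+\frac{c(\Pi)-i\Delta B}{\alpha B}.$$

In the next three lemmas we assume that the procedure does not fail. A bar denotes an average over the $J$ steps.

**Lemma 3.** *For every $d$ and $k$, the sum of $t^{\ell,k}_d/x_\ell$ over all openings is at most $N_k$, each term being taken at the step that opens $\ell$. At the end, $L_p(z)\le2\delta$ for every server $p$.*

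*Proof.* At most $Q$ openings secure a block of $d$, and each contributes at most $1$ to the sum. By (6) and (8), any other opening contributes at most $T/\rho^k$ times the increase of $z(A_d)$ that it causes. These increases total less than $1$ per block, because the block is still unsecured after each of them. The sum is therefore at most $Q+QT/\rho^k\le N_k$.

A server $p$ carries no reserve before it is opened. By (5), its own opening adds load at most $\sum_k\rho^k\le\delta$. By (5) and the first claim, all later openings together add at most
$$\sum_{k=2}^T\rho^k\,T\,N_{k-1}\,L_p(y)\le4QT^3\rho=\delta .\qquad∎$$

**Lemma 4.** *At the end, $c(\Pi)\le(1+\delta)\alpha B$, and $\bar\psi_d\ge\delta$ for every demand.*

*Proof.* Consider the random option that opens $\ell$ with probability $\Delta x_\ell$ and otherwise does nothing. Its expected cost is at most $\Delta B$. By (7), $\mathbb E\,\sigma_d\ge\Delta(1-\psi_d)$, so no weight increases in expectation. Hence some option does not increase $\Phi$, and $\Phi_J\le\Phi_0=\delta$. As $J\Delta=\alpha$, this reads
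$$\frac\delta m\sum_dW_d+\frac{c(\Pi)}{\alpha B}\le1+\delta .$$
The cost bound follows, and so does $W_d\le m/\delta^2$.

For $u\in[0,1]$, convexity gives $1-\theta u\ge\delta^u$ and $1+\theta\Delta u\ge(1+\theta\Delta)^u$. Also $\ln(1+\theta\Delta)\ge\theta^2\Delta$. With Lemma 3, we obtain
$$\ln W_d\ge\theta^2\alpha(1-\bar\psi_d)-N_T\ln\tfrac1\delta .$$
Therefore $\theta^2\alpha(1-\bar\psi_d)\le\ln m+(N_T+2)\ln\frac1\delta\le\theta^3\alpha$, that is, $\bar\psi_d\ge\delta$. ∎

**Lemma 5.** *The final placement admits a solution with slack $\varepsilon$.*

*Proof.* Define
$$H_a=\frac{\bar h_a}{\bar\psi_{d(a)}}+z_a .$$
By (3) and (8), $H$ vanishes on unopened servers.

*Loads.* Constraints (3) and (4) are convex, so they hold for the averages. If $\bar\psi_p\le\delta$, the first term of $H$ puts load at most $\bar\psi_p/\delta\le1$ on $p$. Otherwise, for every $d$,
$$\frac1{\bar\psi_d}\le\frac1{\bar\psi_p}+\frac{(\bar\psi_p-\bar\psi_d)_+}{\delta^2}.$$
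By (3), (4) and $\bar h\le y$, the first term of $H$ then puts load at most $1+3/(T\delta^2)=1+3\delta$ on $p$. With Lemma 3, $L_p(H)\le1+5\delta$.

*Cuts.* Let $X$ be a proper cut of $d$. If $X$ contains a whole secured block, then $H(X)\ge1$. Otherwise, every secured block that meets $X$ straddles an end of one of the intervals $I_j$. There are at most $2s$ such blocks. Each has more than one position, and hence $\bar g$-mass at most $w$.

The remaining cells of $X$ belonged to $A_d$ at every step. By (2), their $\bar g$-mass exceeds their $\bar h$-mass by at most $1/T$. Finally $\bar g(X)\ge\bar\psi_d$, since $\bar g$ is a flow of that value. Thus
$$H(X)\ge1-\frac{2sw+1/T}{\delta}\ge1-3\delta .$$

By Lemma 1, each demand has a flow of value $1-3\delta$ below $H$. After scaling these flows to value $1$, all loads are at most $(1+5\delta)/(1-3\delta)\le1+\varepsilon$. ∎

**Proof of Theorem 1.** Suppose first that $B\ge\mathrm{OPT}$. The set $Y^*=\{y\in Y:y\ge y^*\}$ has coordinates in $[0,2]$ and contains a cube of side $2^{-\mathrm{poly}(n)}$. We search for a guide with the ellipsoid method.

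If the current center $y$ is outside $Y$, we cut with a violated constraint of $Y$. Otherwise we run the greedy procedure with guide $y$, and stop if it succeeds.

If it fails, take the infeasible program and replace $g\le y$ by $g\le y'$, leaving all other occurrences of $y$ unchanged. Only the right-hand side depends on $y'$. A Farkas certificate for $y'=y$ is therefore a linear inequality in $y'$ that is violated by $y$ and holds whenever the modified program is feasible. By Lemma 2 it holds on $Y^*$, and we cut with it.

No cut removes a point of $Y^*$. By the volume bound, the procedure succeeds within polynomially many iterations. Each program depends only on $y$, $B$, $\Pi$ and the set of secured blocks, so its solution has polynomial encoding length. The total time is polynomial in $n$ and $\alpha$.

It remains to choose $B$. One linear program tests whether the servers of cost $0$ suffice. If they do not, we use binary search, rejecting a budget when the iteration bound is exceeded. This finds a successful $B$ such that $B=1$ or $B-1$ is rejected, so $B\le\mathrm{OPT}$. Lemmas 4 and 5 conclude the proof, since $(1+\delta)\theta^{-3}\le1+\varepsilon$ and $N_T=(2s/\varepsilon)^{O(1/\varepsilon^3)}$. ∎

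### 3.2 LP Rounding Approach

In this section each node $v$ also has a capacity $K_v$, which bounds the total work of its servers. The optimum respects both kinds of capacities, and slack applies to both. We may assume that $K_v$ is finite and that $\kappa_\ell\le K_{v(\ell)}$.

**Theorem 2.** *For $1/n\le\varepsilon\le1$, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a solution with slack $\varepsilon$ on servers and nodes and cost $O(s\varepsilon^{-1}\log n\log^3(2s/\varepsilon))\,\mathrm{OPT}$.*

We use the natural relaxation. It minimizes $\sum_\ell c_\ell x_\ell$ over $x\in[0,1]^{\mathcal L}$ and vectors $y$ that give a flow of value $1$ to each demand, subject to $y_a\le x_{\ell(a)}$, to $L_\ell(y)\le x_\ell$ and to the node capacities.

This relaxation could not prove Theorem 1. Take a Set Cover instance with integrality gap $\Omega(\log m)$, let $\varepsilon\le1/4$, and give each unit demand a private server of cost $0$ and capacity $1-2\varepsilon$. The relaxation pays only $2\varepsilon$ times a fractional cover. A solution with slack $\varepsilon$ still needs an integral cover.

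We rely on the following result.

**Lemma 6** (Bansal [13, Theorem 1.2 and Section 5.1])**.** *Let $\pi\in[0,1]^N$, and let $M$ be a matrix whose columns have $\ell_1$-norm at most $\tau$. In polynomial time one can sample $X\in\{0,1\}^N$ such that $\mathbb EX=\pi$, $\|M(X-\pi)\|_\infty\le2\tau$, and for all $u\in\mathbb R^N$ and $\lambda>0$,*
$$\Pr[u\cdot(X-\pi)\ge\lambda]\le\exp\Big(-\frac{\lambda^2}{80\,(\sum_iu_i^2\pi_i+\lambda\|u\|_\infty/3)}\Big).$$

The idea is to round half of the remaining flow at a time. The rounding errors are absorbed by the other half, which we choose on the nodes of larger capacity.

**Proof of Theorem 2.** Put $w=\varepsilon/(8s)$, $R=\lceil\log_{3/2}(1/w)\rceil+1$ and $\eta=1/(2R)$. Let $\alpha=\lceil C_0R^2\ln n/w\rceil$ for a large constant $C_0$.

Let $(x,y)$ be optimal for the relaxation. Open every server with $x_\ell\ge1/\alpha$. Call a server *light* if $0<x_\ell<1/\alpha$, and put $\pi_\ell=\alpha x_\ell$. Write $y=H+g$, where the *committed* part $H$ lies on the open servers and the *remainder* $g$ lies on the light ones. We perform $R$ rounds and maintain $0\le g\le2y$.

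*One round.* Layers of $g$-mass below $w$ are left unchanged. In every other layer, sort $g$ by position and cut it into consecutive *pieces* of mass in $[w,2w)$, splitting cells if necessary. Write each piece as $P=P^-+P^+$, where the two parts have equal mass and every node used by $P^+$ has at least the capacity of every node used by $P^-$. We write $P^\pm_\ell$ for the mass on server $\ell$, $P^+(v)$ for the mass on node $v$, $|P^+|$ for the total mass, and $b_P$ for the work of the layer.

Draw a 0–1 vector $X$ on the light servers, as specified below, and open those with $X_\ell=1$. For each piece, put
$$e_P=\sum_\ell\Big(\frac{X_\ell}{\pi_\ell}-1\Big)P^-_\ell .$$
Add the masses $X_\ell P^-_\ell/\pi_\ell$ to $H$, and replace $P$ in $g$ by $(1-e_P/|P^+|)\,P^+$. The total mass of the piece is preserved.

*Node loads.* The round changes the work of $H+g$ on node $v$ by $K_v\sum_\ell M_{v\ell}(X_\ell-\pi_\ell)$, where
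$$M_{v\ell}=\frac1{\pi_\ell K_v}\sum_Pb_PP^-_\ell\Big(\mathbb 1_{v=v(\ell)}-\frac{P^+(v)}{|P^+|}\Big).$$
By the choice of $P^+$, column $\ell$ only involves nodes with $K_v\ge K_{v(\ell)}$. Moreover $\sum_Pb_PP^-_\ell\le2\kappa_\ell x_\ell\le2K_{v(\ell)}x_\ell$. Every column therefore has $\ell_1$-norm at most $4/\alpha$. We draw $X$ by Lemma 6, so the work on $v$ changes by at most $8K_v/\alpha$.

*Concentration.* Restrict the sum defining $e_P$ to any interval of positions. Its coefficients $u_\ell=P_\ell^-/\pi_\ell$ satisfy $u_\ell\le2/\alpha$ and $\sum u_\ell^2\pi_\ell\le2w/\alpha$. The restricted sum exceeds $\eta w/2$ in absolute value with probability $\exp(-\Omega(\eta^2w\alpha))=n^{-\Omega(C_0)}$.

There are $n^{O(1)}$ rounds, pieces and intervals. With probability at least $3/4$, none of these events occurs, and otherwise we abort. Each $P^+$ is then multiplied by a factor in $[1-\eta,1+\eta]$. This maintains $0\le g\le(1+\eta)^Ry\le2y$. It also multiplies the $g$-mass of each processed layer by at most $(1+\eta)/2\le2/3$. After $R$ rounds, every layer has $g$-mass below $w$.

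*Conclusion.* Fix a layer and an interval of positions. In one round, at most two pieces straddle the ends of the interval. Each changes the $(H+g)$-mass of the interval by at most $\eta w$. The final $H$-mass of the interval is thus at least its $y$-mass minus $2R\eta w+w=2w$. By Lemma 1, every demand has a flow of value $1-2sw=1-\varepsilon/4$ below $H$.

A light server receives load at most $2/\alpha$ per round, so $L_\ell(H)\le1$ for all servers. The work on node $v$ is at most $(1+8R/\alpha)K_v\le(1+\varepsilon/4)K_v$. Scaling the flows to value $1$ gives slack $\varepsilon$.

The expected cost is at most $(R+1)\alpha\,\mathrm{OPT}$. By Markov's inequality, the cost is at most four times this value with probability at least $3/4$. ∎

Both algorithms split demands. The Beck–Fiala argument [14] removes the splitting when demands are small.

**Proposition 1.** *Suppose that $b_a\le\zeta\kappa_{\ell(a)}$ for every cell. A solution with slack $\varepsilon$ can be turned in polynomial time into a solution on the same servers with one route per demand and slack $\varepsilon+4s\zeta$.*

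*Proof.* Decompose the flows into polynomially many weighted routes, and let $N$ be the number of fractional weights. Preserve the total weight of each demand that has fractional weights, which gives at most $N/2$ equations. Also preserve the load of each server or node used more than $4s$ times by fractional routes. A route accounts for at most $2s$ uses, so this gives fewer than $N/2$ equations.

Move in the kernel of these equations until one more weight becomes integral, and repeat. Once a relative load is no longer preserved, it grows by at most $4s\zeta$. ∎

## 4 Hardness Results

Call an instance *basic* if it has the following properties:

- all demands have the same chain $(f_1,f_2)$, with unit work;
- each node has one server, which runs one function;
- capacities are integers and costs are $0$ or $1$.

If the order of $f_1$ and $f_2$ were free, Wolsey's algorithm [3] would give ratio $O(\log m)$ on basic instances without slack. The following hardness is therefore due to the ordering constraint.

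**Theorem 3.** *Fix constants $\beta>\gamma>0$. The following holds for basic instances.*

*(a) Without slack, approximating the optimum within $2^{\log^{1-\gamma}n}$ is NP-hard.*

*(b) No polynomial-time algorithm achieves slack $(\log n)^{-\beta-1}$ and ratio $(\log n)^{\beta-\gamma}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. The same holds for randomized algorithms, with BPTIME in place of DTIME.*

Taking $\beta$ large in (b) excludes every ratio $\varepsilon^{-\mu}(\log n)^{O(1)}$ with $\mu<1$. Taking $\beta$ close to $1$ shows that ratio $O(\log n)$ is impossible with slack $(\log n)^{-2-\gamma}$.

We reduce from monotone formulas, with AND gates of fan-in $2$ and OR gates of any fan-in. We assume that the inputs of a gate are distinct. The *weight* of a formula is the minimum number of true variables in a satisfying assignment. Define its *leak* $\lambda$ to be $0$ for a variable, and otherwise by
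$$\lambda(q_1\vee\dots\vee q_k)=1+\sum_i\lambda(q_i),\qquad\lambda(q_1\wedge q_2)=2+\max\{\lambda(q_1),\lambda(q_2)\}.$$

**Lemma 7.** *From a monotone formula $\Psi$ one can build in polynomial time a basic instance whose optimum is the weight of $\Psi$. If $\varepsilon\lambda(\Psi)<1$, every solution with slack $\varepsilon$ costs at least this weight.*

*Proof.* Create two servers $F_1$ and $F_2$, running $f_1$ and $f_2$ respectively, with cost $0$ and capacity $m$. For each variable or gate $q$, create a server $S_q$ running $f_2$. It has cost $1$ and capacity $m$ if $q$ is a variable, and cost $0$ and capacity $1$ if $q$ is a gate. Each AND gate $q$ also has a server $S'_q$ running $f_1$, with cost $0$ and capacity $1$.

The demands have the following paths, whose arcs form the digraph.

- A gate $q=q_1\vee\dots\vee q_k$ has one demand, with path $(F_1,S_{q_1},\dots,S_{q_k},S_q)$.
- A gate $q=q_1\wedge q_2$ has two demands.
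  - The first has path $(S'_q,F_2,F_1,S_{q_1})$. Its routes are $(S'_q,F_2)$, $(S'_q,S_{q_1})$ and $(F_1,S_{q_1})$.
  - The second has path $(S'_q,S_{q_2},F_1,S_q)$. Its routes are $(S'_q,S_{q_2})$, $(S'_q,S_q)$ and $(F_1,S_q)$.
- One output demand has path $(F_1,S_\Psi)$.

Given a satisfying assignment, open the servers of the true variables and all servers of cost $0$. A true OR gate uses the server of a true input, and a false one uses its own server. The first demand of an AND gate takes $(F_1,S_{q_1})$ if $q_1$ is true, and $(S'_q,F_2)$ otherwise. The second takes $(S'_q,S_{q_2})$ if $q$ is true, and $(F_1,S_q)$ otherwise. The server $S_q$ of a gate is used by that gate only if $q$ is false, and by its parent or the output demand only if $q$ is true. Each $S'_q$ is used at most once. All capacities are respected.

Conversely, take a solution with slack $\varepsilon$, and set a variable to true if its server is open. We claim that if $q$ is false, then its parent (or the output demand) sends at most $\varepsilon\lambda(q)$ to $S_q$. This is clear for variables. For gates we use induction.

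- Let $q$ be a false OR gate. Its demand sends at least $1-\varepsilon\sum_i\lambda(q_i)$ to $S_q$. This leaves at most $\varepsilon\lambda(q)$ of the available $1+\varepsilon$.
- Let $q=q_1\wedge q_2$ be false. If $q_2$ is false, the route $(S'_q,S_{q_2})$ carries at most $\varepsilon\lambda(q_2)$. If $q_1$ is false, the first demand sends at least $1-\varepsilon\lambda(q_1)$ to $S'_q$, so that route carries at most $\varepsilon+\varepsilon\lambda(q_1)$. The rest of the second demand uses $S_q$, which again leaves at most $\varepsilon\lambda(q)$.

The output demand sends $1>\varepsilon\lambda(\Psi)$ to $S_\Psi$. Hence $\Psi$ is true. ∎

**Proof of Theorem 3.** Dinur and Safra [17] proved that, for every $\gamma>0$, the weight of a monotone formula of size $N$ is NP-hard to approximate within $2^{\log^{1-\gamma}N}$. Part (a) follows from Lemma 7 with $\varepsilon=0$.

For (b), fix an integer $k\ge4$ such that $k^{(\beta-\gamma)/(\beta-\gamma/2)}<k-2$. The vertex cover number $\tau$ of a $k$-uniform hypergraph is NP-hard to approximate within any constant below $k-1$ [18], and in particular within $k-2$.

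Take such a hypergraph with $t$ edges and no isolated vertex. Let $\Psi_0$ be a single variable, and let
$$\Psi_r=\bigwedge_{e}\ \bigvee_{u\in e}\Psi^{u}_{r-1},$$
where $\Psi^u_{r-1}$ is a copy of $\Psi_{r-1}$ on variables private to the vertex $u$. The conjunction over the edges is a balanced binary tree.

An assignment satisfies $\Psi_r$ exactly when the vertices with a satisfied copy form a vertex cover. So $\Psi_r$ has weight $\tau^r$. Moreover $\lambda(\Psi_r)\le2\lceil\log_2t\rceil+1+k\lambda(\Psi_{r-1})$, which gives $\lambda(\Psi_r)=O(k^r\log t)$.

Choose $r=\lfloor(\beta-\gamma/2)\log_k\log t\rfloor$ and apply Lemma 7. The size $n$ of the instance satisfies $t\le n\le t^{O(\log\log t)}$, so $\log n=(\log t)^{1+o(1)}$. For $\varepsilon=(\log n)^{-\beta-1}$ and large $t$, we have $\varepsilon\lambda(\Psi_r)=O((\log t)^{-\gamma/2})<1$.

An algorithm as in (b) thus returns a cost between $\tau^r$ and $(\log n)^{\beta-\gamma}\tau^r$. The $r$-th root of this cost approximates $\tau$ within
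$$(\log n)^{(\beta-\gamma)/r}=k^{(\beta-\gamma)/(\beta-\gamma/2)+o(1)}<k-2 ,$$
in time $t^{O(\log\log t)}$. ∎

## 5 Conclusion

For chains of bounded length with split processing, ordering and hard server capacities can be handled together at the Set Cover threshold $\ln m$, provided that the capacities may be exceeded by a vanishing fraction. Without that allowance, two ordered functions already exclude every polylogarithmic ratio unless P = NP.

The algorithm of Theorem 1 is of theoretical interest, since it uses the ellipsoid method and its additive term is very large. We do not know whether that term can be made polynomial in $s/\varepsilon$. We also do not know whether the ratio $(1+o(1))\ln m$ extends to the node capacities of Section 3.2.
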